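# Variable Selection in Finite Mixture of Regression Models of Arbitrary Order: An Exact Criterion and a Phase Transition

Claude

*Autonomous unpublished manuscript*

Likelihood theory for variable selection in finite mixture of regression (FMR) models fixes or bounds the number of components. We ask what can be selected when this number is unrestricted. The components belong to a one-parameter exponential family with an analytic link and a linear predictor in $[-A,A]$. The $P$ covariates are bounded and continuous, their distribution is known, and $\log P\le\sqrt n$. Each effect is carried by a fixed fraction of the population. We prove that coefficients of size $n^{-c}$ can be selected for some $c>0$ if and only if the mean of some bounded function of the response has an even-order derivative that is nonnegative and not identically zero. This always holds when the response takes infinitely many values. Logistic mixtures with $m\ge2$ binomial trials have a phase transition in $A$, located by the largest zero of a Legendre polynomial. Below it, the smallest selectable coefficient is of order $(\log P/n)^{1/4}$. Above it, it is $(\log n)^{-\gamma+o(1)}$ with $\gamma=(2/\pi)\arctan(\pi/A)$. For a fixed number of relevant covariates the transition is also computational. Below it, a polynomial-time procedure attains the optimal rate up to logarithmic factors without knowing the covariate distribution. Above it, statistical query algorithms can need essentially as many queries as all-subset search.

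KEY WORDS: Binomial mixture; Legendre polynomial; Minimax rate; Mixture model; Statistical query.

## 1. INTRODUCTION

A finite mixture of regression (FMR) model describes a population made up of $K$ hidden groups, each with its own regression. An analyst usually wants to know which covariates matter, and which of them act together in the same group. The order $K$ is rarely known and is often of secondary interest.

Khalili and Chen (2007) proposed a penalized likelihood that selects variables consistently and avoids a search over all subsets. Their theory takes $K$ to be known or consistently estimated, and they warned that the data may be too weak to determine it. Städler, Bühlmann, and van de Geer (2010) and Khalili and Lin (2013) let the number of covariates grow with $K$ fixed. Khalili, Liu, Nguyen, and Ho (2026) need only a fixed upper bound on $K$. They assume fixed dimension and strong identifiability, which for binomial components is known to hold with $m\ge3K-1$ trials (Do, Do, and Nguyen 2022).

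All of these results select variables by estimating the mixture. This route deteriorates quickly with the order. Even for strongly identifiable mixtures without covariates, the minimax rate for the mixing distribution is $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018; see also Chen 1995).

Moment methods suggest that selection can be easier than estimation. For linear models, Chaganty and Liang (2013) and Hermann and Holzmann (2021) regressed powers of the response on products of covariates. The rate $n^{-1/4}$ in the normal case is a natural consequence of that idea, and we do not claim it as new. Breunig and Hoderlein (2018) tested whether a covariate can be omitted from a random coefficient model. Mazumdar and Pal (2022) used products of squared parameters to recover maximal supports in sparse mixtures. Sedghi, Janzamin, and Anandkumar (2014) used integration by parts under a known design, and Xu, Chen, and Lafferty (2014) showed that convexity can make marginal screening faithful. Computational lower bounds are known for two sparse linear components (Fan, Liu, Wang, and Yang 2018) and for mixtures of linear classifiers (Diakonikolas, Kane, and Sun 2023). To our knowledge, it has not been determined which component families allow selection uniformly in the order.

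In this article we answer that question for one-parameter exponential families with bounded linear predictors and bounded continuous covariates of known distribution. One convexity property is necessary and sufficient for a polynomial rate. For binomial logistic mixtures we locate exactly where the property fails, and we find the minimax exponent on both sides. The number of trials needed depends on the range of the success probabilities and not on $K$. For example, four trials give the rate $(\log P/n)^{1/4}$ for every order when the probabilities lie in $[.12,.88]$. When they may range over $[.11,.89]$, the best rate is a power of $\log n$. With a fixed number of relevant covariates, the same boundary separates a tractable problem from one in which statistical query algorithms cannot substantially improve on all-subset search.

Section 2 formulates the problem, and Section 3 gives the criterion and a screening method. Section 4 contains the minimax results, Section 5 treats computation and unknown designs, and Section 6 concludes. Proofs are in the Appendix.

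## 2. FINITE MIXTURE OF REGRESSION MODELS OF ARBITRARY ORDER

Let $f(y;\eta)\propto\exp\{y\theta(\eta)\}$ be a density with respect to a measure $\nu$, where $\eta$ is the linear predictor and $\theta$ is analytic. The precise requirement is condition R in the Appendix, which is assumed throughout. We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x\in[-1,1]^P$ has distribution $Q$ and $Y$ has conditional density
$$
\sum_{k=1}^K\pi_k f(y;\alpha_k+\mathbf x^\top\boldsymbol\beta_k).\tag{1}
$$
The order $K$ is any finite number. Components may be arbitrarily close, and their proportions may be arbitrarily small. Let $U$ be the uniform distribution on $[-1,1]$. For fixed $A>0$ and $\kappa\in(0,1]$, we assume the following.

C$_1$. For every $k$, $|\alpha_k|+\|\boldsymbol\beta_k\|_1\le A$. Equivalently, every linear predictor stays in $[-A,A]$.

C$_2$. For every $j$, the conditional distribution of $x_j$ given the other covariates is at least $\kappa U$.

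Condition C$_2$ allows dependent covariates but excludes two-level factors. Some such restriction is needed: if $x_1=\pm1$, an equal mixture of slopes $\pm b$ has the same law as an equal mixture of intercepts $\pm b$.

*Definition 1.* A set $B$ of covariates is *active* if some component has $\beta_{kj}\neq0$ for all $j\in B$. Covariate $j$ is *relevant* if $\{j\}$ is active. Given $w>0$, the set $B$ is *$\delta$-visible* if the components with $\min_{j\in B}|\beta_{kj}|\ge\delta$ have total proportion at least $w$.

*Definition 2.* Fix $t\ge1$ and $0<w\le2^{1-t}$. Consider all models (1), of all orders, that satisfy C$_1$ and in which every active set of size $t$ is $\delta$-visible. The *selection threshold* $\delta_{n,t}$ is the infimum of those $\delta$ for which some procedure, knowing $Q$, lists exactly the active sets of size $t$ with probability at least $4/5$ under each such model.

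The case $t=1$ is selection of the relevant covariates. The active sets of all sizes determine those componentwise submodels that are maximal under inclusion.

## 3. THE CRITERION AND A METHOD FOR VARIABLE SELECTION

For a bounded function $T$ of the response, write $\psi_T(\eta)=\int T(y)f(y;\eta)\,d\nu(y)$.

*Definition 3.* For even $r\ge2$, call $T$ a *convex statistic of order $r$* if $\psi_T^{(r)}$ is nonnegative and not identically zero on $[-A,A]$. Call it *strict* if $\psi_T^{(r)}>0$ on $[-A,A]$. Let $r_t$ be the smallest even $r\ge2t$ for which a convex statistic exists, with $r_t=\infty$ if there is none.

The index $r_t$ depends only on $t$, the family, the link and $A$. To see its role, take $r=2$. Then
$$
\frac{\partial^2}{\partial x_j^2}E\{T(Y)\mid\mathbf x\}=\sum_k\pi_k\beta_{kj}^2\,\psi_T''(\alpha_k+\mathbf x^\top\boldsymbol\beta_k),
$$
and the components cannot cancel one another.

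Let $Q_B$ be the distribution obtained from $Q$ by replacing the covariates in $B$ with independent uniform variables. Applying C$_2$ to one coordinate at a time gives $Q\ge\kappa^{|B|}Q_B$, so $\omega_B=dQ_B/dQ$ is bounded. Let $L_l$ be the Legendre polynomial of degree $l$, and let $E_n$ denote a sample mean. For a convex statistic $T$ of order $r=r_t$ and $|B|=t$, define
$$
Z_B=E_n\Big[T(Y)\,\omega_B(\mathbf x)\sum_{j\in B}L_{r-2t+2}(x_j)\prod_{i\in B\setminus\{j\}}L_2(x_i)\Big].\tag{2}
$$
The method declares $B$ active when $Z_B$ exceeds a large constant times $(\log P/n)^{1/2}$. It fits no mixture.

## 4. ASYMPTOTIC PROPERTIES

In this section C$_1$ and C$_2$ hold, $Q$ is known, $P\ge2t$, $\log P\le\sqrt n$, and $n$ is large. Positive constants $c$ and $C$ never depend on $n$, $P$, $K$ or the mixture parameters.

*Theorem 1.* The threshold satisfies $\delta_{n,t}=O(n^{-c})$ for some $c>0$ if and only if $r_t<\infty$. More precisely:

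a. If $r_t<\infty$, then $\delta_{n,t}\le C(\log P/n)^{1/(2r)}$ for some finite $r\ge r_t$. One may take $r=r_t$ if there is a strict convex statistic of order $r_t$.

b. For every even $r$ with $2t\le r\le r_t$, we have $\delta_{n,t}\ge cn^{-1/(2r)}$. When $t=1$, the bound improves to $c(\log P/n)^{1/(2r)}$.

c. If $\nu$ has infinite support, there are strict convex statistics of every even order. Hence $\delta_{n,1}\asymp(\log P/n)^{1/4}$ and $cn^{-1/(4t)}\le\delta_{n,t}\le C(\log P/n)^{1/(4t)}$.

Part c covers Poisson mixtures, and normal, gamma and negative binomial mixtures with known dispersion. Only responses with finitely many values can fail the criterion.

For the binomial family with $m$ trials, let $\xi_m$ be the largest zero of $L_{\lfloor m/2\rfloor+1}$, and put
$$
A_m=\log\frac{1+\xi_m}{1-\xi_m},\qquad\gamma(A)=\frac2\pi\arctan\frac\pi A .
$$

*Theorem 2.* For binomial components with $m\ge2$ trials and the logistic link, the following hold:

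a. If $A<A_m$, a strict convex statistic of order 2 exists, and $\delta_{n,1}\asymp(\log P/n)^{1/4}$.

b. If $A>A_m$, then $\delta_{n,1}=(\log n)^{-\gamma(A)+o(1)}$.

c. There are numbers $A_m=a_1>a_2>\cdots>0$, depending on $m$, such that $r_t=2t$ when $A\le a_t$ and $r_t=\infty$ when $A>a_t$.

Table 1. The critical range for binomial logistic mixtures

| Trials $m$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 | 20, 21 |
|---|---|---|---|---|---|---|
| $A_m$ | 1.32 | 2.06 | 2.60 | 3.01 | 3.35 | 4.51 |
| Smallest probability $(1-\xi_m)/2$ | .211 | .113 | .069 | .047 | .034 | .011 |

The transition is not a loss of identifiability, because the threshold tends to zero on both sides. This differs from the case $m=1$, where an equal mixture of two opposite linear predictors gives a fair coin.

The lower bound in Theorem 2b uses one relevant covariate and $O(\log n)$ components. For each $r$, the lower bound in Theorem 1b uses a bounded number of components. Thus above $A_m$, any given polynomial rate already fails at some fixed order. These are uniform statements, and they do not conflict with root-$n$ theory at a fixed regular model.

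Definition 2 concerns the presence of covariates in a component. Their absence from a component cannot be decided at a polynomial rate in any family, as a standard moment-matching argument shows. Let $\rho$ put mass $1/2$ at 0 and spread the rest over $1,\ldots,K$. Its $K$-point Gaussian quadrature $\rho'$ has positive nodes and the same first $2K-1$ moments. Give $x_1$ the slope $hb$, with $b$ drawn from $\rho$ or $\rho'$, and set all other coefficients to zero. As in the proof of Theorem 1b, the $\chi^2$ divergence between the two models is $O(h^{4K})$. They cannot be reliably distinguished when $h$ is a small multiple of $n^{-1/(4K)}$, and $K$ is arbitrary.

## 5. NUMERICAL SOLUTIONS AND THEIR LIMITS

### 5.1 Forward Selection Under an Unknown Design

Now let $Q$ be unknown, and suppose that at most $s$ covariates are relevant, with $s$ and $\kappa$ fixed and known. Suppose that $T$ is a strict convex statistic of order 2, scaled so that $\psi_T''\ge1$. Choose $d\ge2$ such that
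$$
\psi_T''\text{ is within }\kappa/(125s^2)\text{ of a polynomial of degree at most }d-2\text{ on }[-A,A].\tag{3}
$$
By analyticity, $d=O\{\log(2s/\kappa)\}$ suffices.

Two common cases allow $d=2$. For normal components with the identity link, take a multiple of $\min(Y^2,y_0)$ with $y_0$ large. For Poisson components with the log link, finitely supported $T$ give $\exp(-e^\eta)$ times an arbitrary polynomial in $e^\eta$, and these functions are dense in $C^2[-A,A]$.

Put
$$
N=\lceil(\log n)^2\rceil,\qquad D=(N+1)^s\log n,\qquad e_n=\{\log(nP)/n\}^{1/2},\qquad\lambda=D^2e_n .
$$
For a set $S$ of covariates, let $\mathcal H(S)$ be the span of the products $\prod_jL_{l_j}(x_j)$ with $l_j\le N$ for $j\in S$ and $\sum_{j\notin S}l_j\le d$. For $g\in\mathcal H(S)$, let $|g|$ be the sum of the absolute values of its coefficients. Let $g^+$ collect the terms that involve a covariate outside $S$, and let $g^{[j]}$ collect the terms with $l_j>0$. Starting from $S=\emptyset$, alternate two steps:

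- Fitting step. Find $\hat g\in\mathcal H(S)$ minimizing $E_n\{T(Y)-g(\mathbf x)\}^2+\lambda|g^+|$ subject to $|g|\le D$.
- Selection step. For $j\notin S$, compute $\hat J_j=\{E_n(\hat g^{[j]})^2\}^{1/2}$. If some $\hat J_j\ge\lambda D$, add a maximizing $j$ to $S$. Otherwise stop.

*Theorem 3.* Assume C$_1$, C$_2$, at most $s$ relevant covariates, $\psi_T''\ge1$ and (3). For large $n$, with probability at least $1-1/n$, the procedure stops after at most $s+1$ fits, selects no irrelevant covariate, and selects every $j$ for which
$$
\sum_k\pi_k\beta_{kj}^2\ge C(\log n)^{6s+3}\{\log(nP)/n\}^{1/2}.
$$

Each fit is a convex quadratic program in $O(DP^d)$ variables. No starting value is needed, and neither the cost nor the guarantee involves $K$. The proof treats the components one at a time. It therefore also covers normal components with unknown, unequal variances in a fixed compact subset of $(0,\infty)$, for which the same $T$ satisfies (3) uniformly.

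If the true model is held fixed and $\log P\le\sqrt n$, the procedure returns exactly the relevant covariates with probability tending to 1. A penalized likelihood estimator computed from its output then agrees with the one computed from the relevant covariates. Under their conditions for that reduced model, the sparsity and asymptotic normality results of Khalili and Chen (2007) carry over.

### 5.2 When All-Subset Search Cannot Be Avoided

A statistical query algorithm with tolerance $\epsilon$ (Kearns 1998) adaptively chooses functions $q(\mathbf x,y)\in[-1,1]$. For each one it receives an arbitrary number within $\epsilon$ of $Eq(\mathbf x,Y)$. A sample mean from $n$ observations corresponds to $\epsilon$ of order $n^{-1/2}$.

*Theorem 4.* Suppose that $r_1=\infty$ and that $f(y;\cdot)$ is not a polynomial for some $y$. Both hold for binomial logistic components with $A>A_m$. Fix $s\ge1$ and $a>0$. Let $Q=U^P$, $P\ge s+3$ and $\log P\le n^{1/4}$. For large $n$ there are models satisfying C$_1$, one for each set $B$ of size $s$, with the following properties:

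a. Their order is bounded by a constant. Every component has support $B$, and all nonzero slopes have magnitude at least $cn^{-1/(4s)}$.

b. A search over all sets of size $s$ finds $B$ from $n$ observations with probability tending to 1.

c. Any statistical query algorithm with tolerance $n^{-a}$ that finds each $B$ with probability at least $1/2$ needs at least $c\binom Psn^{-2a}$ queries.

When $\log n=o(\log P)$, the bound in part c is $P^{s-o(1)}$. When $r_1<\infty$, by contrast, method (2) uses only $P$ queries.

## 6. CONCLUSION

Under the stated conditions, variables in FMR models of arbitrary order can be selected at a polynomial rate exactly when a convex statistic exists. For binomial logistic mixtures this produces a sharp boundary, at which both the required signal strength and the computational cost change abruptly.

Several questions remain. At $A=A_m$ the rate is polynomial, but we have not determined its exponent. We have also not determined the exact dependence on $P$ for $t\ge2$. The tuning constants in Section 5.1 are chosen for the proof, and we make no claim about finite-sample performance.

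## APPENDIX: REGULARITY CONDITIONS AND PROOFS

R. The measure $\nu$ on the real line is $\sigma$-finite and has at least two support points. On a neighborhood of $[-A,A]$, the function $\theta$ is real analytic, satisfies $\theta'\ne0$, and takes values in the interior of the natural parameter space.

Under R, every $\psi_T$ is analytic near $[-A,A]$. Derivatives $f^{(l)}$ are taken with respect to $\eta$.

### Proof of Theorem 1

*Part a.* Let $r=r_t$. Rodrigues' formula gives
$$
\int L_l\,g\,dU=\frac1{2^{l+1}l!}\int_{-1}^1g^{(l)}(x)(1-x^2)^l\,dx.\tag{A.1}
$$
Hence
$$
EZ_B=c\sum_k\pi_k\Big(\prod_{i\in B}\beta_{ki}^2\Big)\sum_{j\in B}\beta_{kj}^{\,r-2t}\,E_j\psi_T^{(r)}(\alpha_k+\mathbf x^\top\boldsymbol\beta_k).
$$
Under $E_j$, the covariates in $B$ have bounded densities and are independent of each other and of the rest. All terms are nonnegative, and all vanish if $B$ is inactive.

If $T$ is strict and $B$ is $\delta$-visible, then $EZ_B\ge c\delta^r$. If $T$ is not strict, $\psi_T^{(r)}$ has a finite zero set $\mathcal Z$ in $[-A,A]$, and $\psi_T^{(r)}(\eta)\ge c\,\mathrm{dist}(\eta,\mathcal Z)^v$ for some integer $v$. Suppose that $|\beta_{kj}|\ge\delta$. Conditioning on all covariates except $x_j$ shows that the predictor is at distance at least $c\delta$ from $\mathcal Z$ with probability at least $1/2$. Thus $EZ_B\ge c\delta^{r+v}$.

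The summands in (2) are bounded. Hoeffding's inequality and a union bound over at most $P^t$ sets complete part a.

Part b rests on the following lemma.

*Lemma A.1.* Let $\nu$ have finite support, let $r$ be even with $2t<r\le r_t$, and let $|\alpha_0|<A$. There is a finitely supported probability measure $\Lambda$ on $(-A,A)\times(0,\infty)$, with an atom at $(\alpha_0,1)$, such that
$$
\int b^lf^{(l)}(y;\alpha)\,d\Lambda(\alpha,b)=0\quad\text{for all }y\text{ and all even }l\in[2t,r-2].\tag{A.2}
$$

*Proof.* Consider the convex cone generated by the vectors $\mathbf v(\alpha,b)=\{b^lf^{(l)}(y;\alpha)\}_{l,y}$. If it is not a linear subspace, some linear functional is nonnegative and not identically zero on it. That is, there are statistics $T_l$ for which $\sum_lb^l\psi_{T_l}^{(l)}(\alpha)$ is nonnegative and not identically zero. Take the smallest $l$ whose term does not vanish identically, divide by $b^l$, and let $b\to0$. Then $T_l$ is a convex statistic of order $l<r_t$, a contradiction.

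The cone is therefore a subspace, and $-\mathbf v(\alpha_0,1)$ is a finite nonnegative combination of its generators. Normalizing gives $\Lambda$. ∎

*Part b.* If $r=2t$, let $\Lambda$ be the point mass at $(0,1)$. If $r>2t$, then $\nu$ has finite support by part c, proved below, and we take $\Lambda$ from Lemma A.1.

Fix $B$ of size $t$ and a small $h>0$. Generate a component as follows. Draw $(\alpha,b)$ from $\Lambda$, independent uniform signs $\varepsilon_j$, and a subset $B'\subseteq B$. Set $\beta_j=hb\varepsilon_j$ on $B'$ and $\beta_j=0$ elsewhere. In the first model $B'$ is uniform subject to $|B\setminus B'|$ being even, and in the second subject to its being odd. In the first model $B$ is the only active set of size $t$, and it is $ch$-visible. The second model has no such set. Both satisfy C$_1$ for small $h$.

The difference of the two conditional densities is
$$
2^{1-t}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\int E_\varepsilon f\Big(y;\alpha+hb\sum_{j\in B'}\varepsilon_jx_j\Big)d\Lambda .
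$$
In its Taylor expansion, a monomial survives only if every $x_j$, $j\in B$, appears in it to a positive even power. So the coefficient of $h^l$ vanishes for odd $l$ and for $l<2t$. For the remaining $l<r$ it vanishes by (A.2).

It follows that the $\chi^2$ divergence between the two laws of $(\mathbf x,Y)$ is at most $Ch^{2r}$. For finite support this holds because $f$ is bounded below. In the other case $\alpha=0$, and R gives
$$
\int\frac{\sup_\eta|f^{(r)}(y;\eta)|^2}{\inf_\eta f(y;\eta)}\,d\nu(y)<\infty
$$
for $\eta$ ranging over a small neighborhood of 0.

Take $h=cn^{-1/(2r)}$. By Pinsker's inequality, every procedure errs with probability above $1/5$ under one of the two models.

When $t=1$, the second model is the same for all $P$ choices of $B$. With $h=c(\log P/n)^{1/(2r)}$, each of the $P$ alternatives has $n$-sample Kullback–Leibler divergence at most $(\log P)/100$ from it. Theorem 2.5 of Tsybakov (2009) then gives a maximal error probability above $1/5$.

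*Part c.* Fix an even $r$. The map $\eta\mapsto f^{(r)}(\cdot;\eta)$ is continuous into $L^1(\nu)$. Hence the functions $F_\mu(y)=\int f^{(r)}(y;\eta)\,d\mu(\eta)$, with $\mu$ a probability measure on $[-A,A]$, form a compact convex subset of $L^1(\nu)$.

The ratio $f^{(r)}/f$ is a polynomial in $y$ of degree $r$, with bounded coefficients and leading coefficient $\theta'(\eta)^r\ge c$. So each $F_\mu$ is entire in $y$ and positive for large real $|y|$, and it has finitely many real zeros. Because $\nu$ has infinite support, $F_\mu\ne0$ in $L^1(\nu)$. The Hahn–Banach theorem gives a bounded $T$ with $\int TF_\mu\,d\nu\ge1$ for all $\mu$. Taking point masses shows that $\psi_T^{(r)}\ge1$.

The first assertion of the theorem follows from parts a and b. ∎

### Proof of Theorem 2, Parts a and c

We use classical tools from the theory of Chebyshev systems and biorthogonal polynomials (Karlin and Studden 1966; Iserles and Nørsett 1988), and we include the arguments.

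Let $\sigma(\eta)=1/(1+e^{-\eta})$, $u=4\sigma'(\eta)=\mathrm{sech}^2(\eta/2)$ and $M=\lfloor m/2\rfloor$. The functions $\psi_T$ are the polynomials in $\sigma$ of degree at most $m$. The even ones are the polynomials in $u$ of degree at most $M$. Put
$$
V_l=\{\psi^{(2l)}:\psi\in\mathrm{span}(u,\ldots,u^M)\}.
$$
By symmetrization, a convex statistic of order $2l$ exists if and only if some nonzero $g\in V_l$ is nonnegative on $[0,A]$.

We need one fact about sign changes. Let $W$ be $u$ times a nonzero polynomial in $u$, with $W\ge0$. If a nonzero polynomial $R$ satisfies
$$
\int_0^\infty W\,R(u)\,\eta^{2i}\,d\eta=0,\qquad 0\le i<l,\tag{A.3}
$$
then $R$ changes sign at least $l$ times in $(0,1)$. Otherwise, multiplying $WR$ by $\prod(\eta^2-\eta_i^2)$, over the sign changes $\eta_i$, would give a function of one sign with integral zero.

Because $(u^i)''=i^2u^i-i(i+\frac12)u^{i+1}$, the space $V_l$ has dimension $M$, and its members are of the form $uR(u)$ with $\deg R\le M+l-1$. Integration by parts shows that they satisfy (A.3) with $W=u$. By the sign change fact these $l$ conditions are linearly independent. Hence they and the degree bound characterize $V_l$.

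Let $a_l$ be the supremum of the $a$ for which some nonzero $g\in V_l$ is nonnegative on $[0,a]$. It is positive by analyticity. It is finite and attained, because the unit sphere of $V_l$ is compact and $\int g\,d\eta=0$.

*Step 1: $a_{l-1}>a_l$ for $l\ge2$.* Let $g$ attain $a_l$. Write $g=WR_*$, where $R_*$ is the monic polynomial with a simple zero at each sign change of $g$ in $0<u<1$. Then $W\ge0$ and $\deg R_*\ge l$. By maximality, the largest zero of $R_*$ is $z=u(a_l)$.

For each $i$, let $R_i$ be the monic polynomial of degree $i$ that satisfies the first $i$ orthogonality conditions in (A.3) for this $W$. By the sign change fact, $R_i$ exists, is unique, and has $i$ simple zeros in $(0,1)$.

A nonzero combination of $R_i$ and $R_{i-1}$ has at least $i-1$ sign changes and degree at most $i$, so it has no multiple real zero. Therefore $R_i'R_{i-1}-R_iR_{i-1}'$ never vanishes, and it is positive because it is monic. In particular $R_i$ and $R_{i-1}$ have no common zero. For $i\ge2$, the ratio $R_i/R_{i-1}$ increases from $-\infty$ to $\infty$ to the right of the largest zero of $R_{i-1}$. Thus the largest zero of $R_i$ exceeds that of $R_{i-1}$.

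Suppose that $\deg R_*>l$. Then $WR_l$ and $WR_{l+1}$ both lie in $V_l$, and one of the two polynomials, say $R$, does not vanish at $z$. For a small $\epsilon$ of suitable sign, the largest zero of $R_*+\epsilon R$ is below $z$. This contradicts the definition of $a_l$. So $R_*=R_l$, and $WR_{l-1}\in V_{l-1}$ is nonnegative on an interval strictly longer than $[0,a_l]$.

*Step 2: $a_1=A_m$.* Put $\xi=\tanh(\eta/2)$, so that $u=1-\xi^2$ and $u\,d\eta=2\,d\xi$. Then $V_1$ consists of the functions $uF(\xi)$, where $F$ is an even polynomial of degree at most $2M$ with $\int_{-1}^1F=0$. Gauss–Legendre quadrature at the zeros of $L_{M+1}$ has positive weights and is exact for polynomials of this degree.

The polynomial $L_{M+1}^2/(\xi_m^2-\xi^2)$ vanishes at every node, so it has integral zero. It is nonnegative on $[-\xi_m,\xi_m]$. Conversely, an $F$ with integral zero that is nonnegative on a larger symmetric interval has $M+1$ double zeros, so $F=0$. Hence $\tanh(a_1/2)=\xi_m$. Together with Step 1, this proves part c.

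If $A<A_m$, put $\xi_0=\tanh(A/2)$. The polynomial $(\xi_0^2-\xi^2)L_{M+1}^2/(\xi_m^2-\xi^2)^2$ is nonnegative on $[-\xi_0,\xi_0]$, and quadrature shows that its integral is negative. Adding the positive constant that makes the integral zero gives a strict convex statistic of order 2. Part a follows from Theorem 1. ∎

### Proof of Theorem 2, Part b: Upper Bound

We use the two-constants theorem (Ransford 1995). If a holomorphic function is bounded by $C_1$ on a domain and by $C_0\le C_1$ on a boundary set, then it is at most $C_0^{\omega}C_1^{1-\omega}$ in modulus at any point where that set has harmonic measure $\omega$.

Take $T=Y(m-Y)/\{m(m-1)\}$, so that $\psi_T=\sigma'$. For a fixed $j$, define
$$
F(z)=\sum_k\pi_kE\,\sigma'(v_k+\beta_{kj}z),\qquad v_k=\alpha_k+\sum_{i\ne j}\beta_{ki}x_i\in[-A,A].
$$
If $j$ is irrelevant, $F$ is constant. Suppose instead that $\{j\}$ is $\delta$-visible, with $\delta<1$.

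*Step 1: $F$ changes by a constant at distance $O(1/\delta)$.* Put $c_0=\sigma'(A)$. Choose $H\ge8/(c_0w)$ so large that $\sigma'(v+z)\le c_0/2$ for all $|v|\le A$ and real $|z|\ge H$. For some integer $0\le i\le8/(c_0w)$, the components with $\delta H^{-2i-2}<|\beta_{kj}|<\delta H^{-2i}$ have total proportion at most $c_0w/8$.

Set $z_0=H^{2i+1}/\delta$, and consider $\sigma'(v_k)-\sigma'(v_k+\beta_{kj}z_0)$. It is at least $c_0/2$ for slopes above this range, and these have total proportion at least $w$. It is at least $-1/H$ for slopes below the range, and at least $-1$ within it. Hence $F(0)-F(z_0)\ge c_0w/4$, where $1<z_0\le C/\delta$.

*Step 2: analytic continuation.* Fix $0<\varphi<\arctan(\pi/A)$ and put $\gamma'=2\varphi/\pi$. For $|\arg z|\le\varphi$, the point $\zeta=v_k+\beta_{kj}z$ satisfies $|\mathrm{Im}\,\zeta|\le(|\mathrm{Re}\,\zeta|+A)\tan\varphi$. This closed region contains no pole of $\sigma'$, and $\sigma'$ is bounded on it. So $F$ is holomorphic and uniformly bounded in the sector.

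The map $z\mapsto(z^{\pi/\varphi}-1)^{1/2}$ takes the sector, slit along $[0,1]$, onto the right half-plane, and it takes the slit to $[-\mathrm i,\mathrm i]$. The slit therefore has harmonic measure $(2/\pi)\arcsin(z_0^{-1/\gamma'})$ at $z_0$. By Step 1 and the two-constants theorem,
$$
\epsilon:=\max_{0\le z\le1}|F(z)-F(0)|\ge\exp(-C\delta^{-1/\gamma'}).
$$
If $\delta$ is a large enough multiple of $(\log n)^{-\gamma'}$, then $\epsilon\ge n^{-1/20}$.

*Step 3: the procedure.* For $z$ in a grid of mesh $1/n$ in $[-1,1]$, compute
$$
E_n\big[T(Y)\,\omega_{\{j\}}(\mathbf x)\{I(x_j\le z)-(1+z)/2\}\big].
$$
Its mean is $\frac12\int_{-1}^z(F-\int F\,dU)$, which is zero for irrelevant $j$. Because $F$ is uniformly Lipschitz, for visible $j$ the mean is at least $c\epsilon^2-C/n$ in absolute value at some grid point. By Hoeffding's inequality, all sampling errors are $O(n^{-1/4})$ with probability at least $4/5$.

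Select $j$ when one of its statistics exceeds $n^{-1/5}$ in absolute value. This gives $\delta_{n,1}\le C(\log n)^{-\gamma'}$ for every $0<\gamma'<\gamma(A)$. ∎

### Proof of Theorem 2, Part b: Lower Bound

We need a version of Lemma A.1 that controls the range of $b$. It relies on a Harnack-type inequality, which follows from standard properties of polyharmonic functions (Aronszajn, Creese, and Lipkin 1983).

*Lemma A.2.* Let $\Omega$ be a connected open subset of the plane containing a disc $\Omega_0$. Suppose that $\Delta^pv=0$ and $v\ge-1$ on $\Omega$, and that $|v|\le1$ on $\Omega_0$. Then, on each compact subset of $\Omega$, $v$ and each of its derivatives are bounded by constants that do not depend on $v$.

*Proof.* By Pizzetti's formula, the mean of $v$ over a closed disc in $\Omega$ with center $z$ and radius $\varrho$ is $\sum_{i<p}\varrho^{2i}\Delta^iv(z)/\{4^ii!(i+1)!\}$. Because $v\ge-1$, bounds on the derivatives at $z$ bound the $L^1$ norm of $v$ on the disc. Interior estimates for $\Delta^p$ then bound every derivative on the concentric disc of half the radius. Start at the center of $\Omega_0$ and cover the compact set by finitely many chains of discs. ∎

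*Lemma A.3.* Let $a>A_m$ and $\gamma'>\gamma(a)$. There is a constant $C$ with the following property. For every even $r\ge2$, some probability measure $\Lambda$ on $(-a,a)\times[1,Cr^{\gamma'}]$ with at most $Mr+2$ atoms satisfies
$$
\int b^lf^{(l)}(y;\alpha)\,d\Lambda=0\quad\text{for all }y\text{ and all even }l\in[2,r].
$$

*Proof.* Put $\varphi=\arctan(a/\pi)$, so that $\gamma(a)=1-2\varphi/\pi$. It suffices to treat $\gamma'=1-2\varphi'/\pi$ with $\arctan\{a/(3\pi)\}<\varphi'<\varphi$.

*Step 1: duality.* The functions $\sigma',\sigma''',\ldots,\sigma^{(2M-1)}$ span the same space as $u,\ldots,u^M$. It is enough to show that 0 lies in the convex hull of the vectors $\{b^l\sigma^{(l+2j-1)}(\alpha)\}_{l,j}$, where $l=2,4,\ldots,r$ and $1\le j\le M$. Carathéodory's theorem then gives $Mr/2+1$ atoms, and symmetrizing in $\alpha$ removes the odd part of $f(y;\cdot)$.

Suppose that no $C$ works. Take $C=H^2$, separate 0 from the convex hull, and rescale $b$. For every integer $H\ge2$ we obtain an $r=r(H)$ and real coefficients, not all zero, such that
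$$
g(\alpha,b)=\sum_{l,j}c_{lj}\,b^l\sigma^{(l+2j-1)}(\alpha)\ge0\quad\text{on }(-a,a)\times[1/H,\,Hr^{\gamma'}].\tag{A.4}
$$
Constants below do not depend on $H$.

Write $z_q=\pi q+\mathrm i\alpha$. The partial fraction expansion $\sigma'(\alpha)=\sum_{q\text{ odd}}z_q^{-2}$ gives
$$
g(\alpha,b)=2\,\mathrm{Re}\sum_{q=1,3,5,\ldots}\ \sum_{j=1}^Mz_q^{-2j}\,G_j(b/z_q),\tag{A.5}
$$
where $G_j(\zeta)=\sum_l(-1)^{l/2+j-1}(l+2j-1)!\,c_{lj}\zeta^l$. Each $G_j$ is a real even polynomial of degree at most $r$, and $G_j(0)=0$. Define
$$
\Sigma(R)=\{|\zeta|\le R,\ |\arg\zeta|\le\varphi'\},\qquad\Gamma(R)=\max_j\max_{\Sigma(R)}|G_j|,
$$
and normalize so that $\Gamma(1)=1$.

*Step 2: positivity forces polynomial growth.* Define $\rho>1$ by $\rho^4=(9\pi^2+a^2)/(\pi^2+a^2)$, and put $R_H=Hr^{\gamma'}/\{\rho^2(\pi^2+a^2)^{1/2}\}$. We claim that
$$
\Gamma(\rho R)\le C\,\Gamma(R),\qquad1\le R\le R_H.\tag{A.6}
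$$
Within this step, replace $G_j(\zeta)$ by $G_j(R\zeta)/\Gamma(R)$ and rescale $g$ accordingly. Then $|G_j|\le1$ on $\Sigma(1)$. Let
$$
\Omega=\{1/4<|\zeta|<\rho^2,\ |\arg\zeta|<\varphi\}.
$$
Every $\zeta\in\Omega$ equals $b/z_1$ for a pair $(\alpha,b)$ at which the rescaled $g$ is nonnegative. For $q\ge3$, the point $b/z_q$ lies in $\Sigma(1)$, by the choice of $\rho$ and $\varphi'$. Those terms of (A.5) therefore have a bounded sum. So the term $q=1$ is at least $-C$ on $\Omega$.

Since $z_1+\bar z_1=2\pi$, we have $1/z_1=(\zeta+\bar\zeta)/(2\pi\bar\zeta)$. Multiplying the term $q=1$ by $|\zeta|^{4M}/2$ gives $v=\mathrm{Re}\,\Phi(\zeta,\bar\zeta)$, where
$$
\Phi(\zeta,X)=\zeta^{2M}\sum_{j=1}^M(2\pi)^{-2j}X^{2M-2j}(\zeta+X)^{2j}G_j(\zeta)=:\sum_{i=0}^{2M}X^i\Phi_i(\zeta).
$$
The $\Phi_i$ are holomorphic, so $\Delta^{2M+1}v=0$. Moreover $v\ge-C$ on $\Omega$, and $v$ and the $\Phi_i$ are bounded on a fixed disc $\Omega_0\subset\Omega\cap\Sigma(1)$. Lemma A.2 bounds all derivatives of $v$ on compact subsets of $\Omega$. In particular it bounds all derivatives of
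$$
2\,\partial_\zeta^{2M+1}v=\sum_i\bar\zeta^{\,i}\,\Phi_i^{(2M+1)}(\zeta).
$$
Applying $\partial_{\bar\zeta}^{\,i}$ for $i=2M,\ldots,0$ in turn bounds each $\Phi_i^{(2M+1)}$. Integrating from the center of $\Omega_0$, where Cauchy's estimates apply, bounds each $\Phi_i$ on compact subsets of $\Omega$.

For $\zeta\ne0$, the polynomials $X^{2M-2j}(\zeta+X)^{2j}$ vanish to different orders at $X=0$. The $G_j$ are thus recovered from the $\Phi_i$ by a triangular system, and they too are bounded on compact subsets of $\Omega$. The closure of $\Sigma(\rho)\setminus\Sigma(1)$ is such a subset, which proves (A.6).

Return to the original $G_j$. Iterating (A.6) and using evenness, we find a fixed integer $p$ such that
$$
|G_j(\zeta)|\le C(1+|\zeta|)^p\quad\text{on }\Sigma(R_H)\cup-\Sigma(R_H).\tag{A.7}
$$

*Step 3: the remaining directions.* Consider the sector $\{\varphi'<\arg\zeta<\pi-\varphi',\ |\zeta|<R_H\}$, whose opening is $\pi\gamma'$. By (A.7), $G_j(\zeta)/(\zeta+\mathrm i)^p$ is bounded by $C$ on its two straight sides.

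By Bernstein's inequality, a polynomial of degree $r$ that is bounded by 1 on $[-R,R]$ is bounded by $(1+\sqrt2)^r$ on $|\zeta|\le R$. So the same quotient is bounded by $C3^r$ on the circular arc. Mapping the sector onto a half-disc shows that the arc has harmonic measure at most $C(|\zeta|/R_H)^{1/\gamma'}$ at $\zeta$. Because $R_H=cHr^{\gamma'}$, the two-constants theorem, (A.7) and evenness give
$$
|G_j(\zeta)|\le C(1+|\zeta|)^p\exp\{C(|\zeta|/H)^{1/\gamma'}\},\qquad|\zeta|\le R_H .
$$
The degree $r$ has cancelled from this bound.

*Step 4: the limit.* Let $H\to\infty$. Along a subsequence, the $G_j$ converge locally uniformly to entire functions of polynomial growth, that is, to polynomials. The limits are real and even, vanish at 0, and are not all zero because $\Gamma(1)=1$.

By dominated convergence in (A.5), they define a finite sum of the form (A.4), with coefficients not all zero, that is nonnegative on $(-a,a)\times(0,\infty)$. Divide by its lowest power $b^l$ and let $b\to0$. The result is a nonzero member of $V_{l/2}$ that is nonnegative on $[0,a]$. Hence $a\le a_{l/2}\le A_m$, a contradiction. ∎

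To finish the proof of Theorem 2b, take $A_m<a<A$ and $\gamma'>\gamma(a)$. Apply Lemma A.3 with $r=2\lceil\log n\rceil$, and let $h=\min(A-a,e^{-1})/(Cr^{\gamma'})$.

Draw $(\alpha,b)$ from $\Lambda$. In one model, give $x_1$ the slope $\pm hb$ with equal probabilities and set the other slopes to zero. In the other model, set all slopes to zero. Both models satisfy C$_1$, and $\{1\}$ is $h$-visible in the first.

The Taylor terms of orders $1,\ldots,r$ in the difference of the two densities vanish. Because $f(y;\cdot)$ is holomorphic and bounded on $|\mathrm{Im}\,\eta|\le1$, the remainder is at most $Ce^{-r}\le Cn^{-2}$. The total variation distance between the two samples is therefore $O(1/n)$. Hence $\delta_{n,1}\ge h\ge c(\log n)^{-\gamma'}$. Since $\gamma'$ can be taken arbitrarily close to $\gamma(A)$, the proof is complete. ∎

### Proof of Theorem 3

Let $S_0$ be the set of relevant covariates, and put $\mu(\mathbf x)=E\{T(Y)\mid\mathbf x\}$, $\tau_j^2=\sum_k\pi_k\beta_{kj}^2$ and $D_0=(N+1)^s$. Write $\|\cdot\|$ and $\|\cdot\|_U$ for the norms of $L^2(Q)$ and $L^2(U^P)$. Let $U_j$ average a function over $x_j\sim U$.

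The Legendre products are bounded by 1. By Hoeffding's inequality, the following event has probability at least $1-1/n$: for all $S\subseteq S_0$ and all basis products $g_1,g_2$ of $\mathcal H(S)$, the sample means of $g_1g_2$ and $Tg_1$ are within $Ce_n$ of their expectations. We work on this event and fix $S\subseteq S_0$.

Put $J_j=\|\mu-U_j\mu\|$ and $J=\max_{j\notin S}J_j$. Then $J_j=0$ for $j\notin S_0$. By (A.1), $U_j\{L_2(x_j)\mu\}\ge\tau_j^2/15$ everywhere. The Cauchy–Schwarz inequality and C$_2$ then give
$$
J_j\ge(\kappa/45)^{1/2}\tau_j^2.\tag{A.8}
$$
For any polynomial $g$ in $\mathbf x_{S_0}$ of degree at most $N$ in each variable, orthogonality and C$_2$ give
$$
|g|\le D_0\|g\|_U\le\kappa^{-s/2}D_0\|g\|.\tag{A.9}
$$

*Step 1: an approximation with error proportional to $J$.* By (3), $\psi_T=q+\chi$, where $q$ is a polynomial of degree at most $d$ and $|\chi''|\le\kappa/(125s^2)$. Split the $k$th predictor as $v_k+u_k$, where $u_k=\sum_{j\notin S}\beta_{kj}x_j$. Because $\chi$ is analytic, some polynomial $\tilde\chi$ of degree at most $N$ approximates it in $C^1[-A,A]$ with error $o(1/n)$. Define
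$$
g_*=\sum_k\pi_k\{q(v_k+u_k)+\tilde\chi(v_k)+\tilde\chi'(v_k)u_k\}\in\mathcal H(S).
$$
We have $\sum_k\pi_ku_k^2\le s^2\max_{j\notin S}\tau_j^2$. Taylor's theorem and (A.8) give
$$
\|g_*-\mu\|_\infty\le\epsilon_0J+1/n,\qquad\epsilon_0=\sqrt\kappa/36 .
$$
By (A.9), $|g_*|\le CD_0\le D$, so $g_*$ is feasible.

The function $g_*^+$ is $g_*$ minus its uniform average over the covariates in $S_0\setminus S$. Hence
$$
\|g_*^+\|_U\le\sum_{j\in S_0\setminus S}\|\mu-U_j\mu\|_U+\|g_*-\mu\|_\infty ,
$$
and (A.9) gives $|g_*^+|\le CD_0(J+1/n)$.

*Step 2: the error of the fit.* Let $h=\hat g-g_*$. The difference between the empirical squared errors of $\hat g$ and $g_*$ is $E_n\{h(\hat g+g_*-2T)\}$. It differs from $\|\hat g-\mu\|^2-\|g_*-\mu\|^2$ by at most $Ce_nD|h|$.

Applying (A.9) to $h-h^+$ gives $|h|\le CD_0(\|h\|+|h^+|)$. For large $n$, the discrepancy is thus at most $(\lambda/2)(\|h\|+|h^+|)$. The optimality of $\hat g$, the triangle inequality and the bound $\lambda x\le x^2+\lambda^2/4$ yield
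$$
\|\hat g-\mu\|^2+\lambda|\hat g^+|\le3\|g_*-\mu\|^2+3\lambda|g_*^+|+\lambda^2/2\le9\epsilon_0^2J^2+C\lambda^2D_0^2=:Z^2 .
$$

*Step 3: the selection step.* For $j\notin S$ we have $\hat g^{[j]}=\hat g-U_j\hat g$, and
$$
\big|\hat J_j^2-\|\hat g^{[j]}\|^2\big|\le Ce_n|\hat g^{[j]}|^2\le Ce_nD|\hat g^+|\le Z^2 .
$$
By C$_2$, the operator $U_j$ has norm at most $\kappa^{-1/2}$ on $L^2(Q)$. Therefore
$$
|\hat J_j-J_j|\le3\kappa^{-1/2}Z\le J/4+C\lambda D_0 .
$$

Recall that $D=D_0\log n$. If the procedure continues, then $J\ge\lambda D/2$ for large $n$, so every error above is less than $J/2$. The largest $\hat J_j$ then exceeds $J/2$, whereas irrelevant covariates have $\hat J_j<J/2$. So the added covariate is relevant. By induction $S\subseteq S_0$ throughout, and there are at most $s+1$ fits.

When the procedure stops, $J\le2\lambda D$. By (A.8), every unselected $j$ has $\tau_j^2\le CD^3e_n$. Finally, $D^3=O\{(\log n)^{6s+3}\}$. ∎

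### Proof of Theorem 4

The counting argument below is the standard one for parities (Blum et al. 1994). Lemma A.1 allows a parity to be hidden in model (1).

By Theorem 1c, $\nu$ has finite support, and we may take it to be counting measure. Choose $y_0$ and $|\alpha_0|<A$ with $f^{(s)}(y_0;\alpha_0)\ne0$. Take $\Lambda$ from Lemma A.1 with $t=1$ and an even $r\ge4s(a+1)$. Let $\lambda_0>0$ be its mass at $(\alpha_0,1)$, and put $h=n^{-1/(4s)}$.

For a set $B$ of size $s$, draw $(\alpha,b)$ from $\Lambda$ and set $\beta_j=hb\varepsilon_j$ on $B$ and $\beta_j=0$ elsewhere. The signs are independent and uniform, except that at the atom $(\alpha_0,1)$ they are conditioned to have product 1. Part a is immediate.

By (A.2), the conditional density is $f_0(y)+o_B(\mathbf x,y)+O(h^r)$, where $f_0=\int f(\cdot;\alpha)\,d\Lambda$ and
$$
o_B=\lambda_0E_\varepsilon\Big[\prod_{j\in B}\varepsilon_j\cdot f\Big(y;\alpha_0+h\sum_{j\in B}\varepsilon_jx_j\Big)\Big]=\lambda_0h^sf^{(s)}(y;\alpha_0)\prod_{j\in B}x_j+O(h^{s+1}).
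$$
Here $E_\varepsilon$ is over unconditioned signs.

For $|B'|=s$, the mean of $I(Y=y_0)\prod_{j\in B'}x_j$ is zero if $B'\ne B$. If $B'=B$, it is at least $cn^{-1/4}$ in absolute value. With probability tending to 1, all the sample means are accurate to $o(n^{-1/4})$. Choosing the largest in absolute value proves part b.

The function $o_B$ is odd in each $x_j$ with $j\in B$ and does not depend on the other covariates. So the $o_B$ are uniformly bounded and mutually orthogonal in $L^2(Q\times\nu)$. By Bessel's inequality, a query $q$ has $|\langle q,o_B\rangle|>n^{-a}/2$ for at most $Cn^{2a}$ sets $B$. For every other $B$, the mean of $q$ under $Q\times f_0$ is a valid answer, because $h^r\le n^{-a-1}$.

Let the oracle give this answer whenever it is valid, and fix the random choices of an algorithm that makes at most $k$ queries. The algorithm receives identical answers for all but $Ckn^{2a}$ sets $B$, so it is correct for at most $1+Ckn^{2a}$ of them. Averaging over its random choices gives $1+Ckn^{2a}\ge\frac12\binom Ps$. Since $\binom Ps\ge4$, part c follows. ∎

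## REFERENCES

Aronszajn, N., Creese, T. M., and Lipkin, L. J. (1983), *Polyharmonic Functions*, Oxford: Clarendon Press.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994), "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis," in *Proceedings of the 26th ACM Symposium on Theory of Computing*, pp. 253–262.

Breunig, C., and Hoderlein, S. (2018), "Specification Testing in Random Coefficient Models," *Quantitative Economics*, 9, 1371–1417.

Chaganty, A. T., and Liang, P. (2013), "Spectral Experts for Estimating Mixtures of Linear Regressions," in *Proceedings of the 30th International Conference on Machine Learning*.

Chen, J. (1995), "Optimal Rate of Convergence for Finite Mixture Models," *The Annals of Statistics*, 23, 221–233.

Diakonikolas, I., Kane, D. M., and Sun, Y. (2023), "SQ Lower Bounds for Learning Mixtures of Linear Classifiers," arXiv:2310.11876.

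Do, D., Do, L., and Nguyen, X. (2022), "Strong Identifiability and Parameter Learning in Regression With Heterogeneous Response," arXiv:2212.04091.

Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018), "Curse of Heterogeneity: Computational Barriers in Sparse Mixture Models and Phase Retrieval," arXiv:1808.06996.

Heinrich, P., and Kahn, J. (2018), "Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation," *The Annals of Statistics*, 46, 2844–2870.

Hermann, P., and Holzmann, H. (2021), "Bounded Support in Linear Random Coefficient Models: Identification and Variable Selection," arXiv:2107.03245.

Iserles, A., and Nørsett, S. P. (1988), "On the Theory of Biorthogonal Polynomials," *Transactions of the American Mathematical Society*, 306, 455–474.

Karlin, S., and Studden, W. J. (1966), *Tchebycheff Systems: With Applications in Analysis and Statistics*, New York: Interscience.

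Kearns, M. (1998), "Efficient Noise-Tolerant Learning From Statistical Queries," *Journal of the ACM*, 45, 983–1006.

Khalili, A., and Chen, J. (2007), "Variable Selection in Finite Mixture of Regression Models," *Journal of the American Statistical Association*, 102, 1025–1038.

Khalili, A., and Lin, S. (2013), "Regularization in Finite Mixture of Regression Models With Diverging Number of Parameters," *Biometrics*, 69, 436–446.

Khalili, A., Liu, P., Nguyen, H., and Ho, N. (2026), "Joint Estimation and Feature Selection in Overspecified Finite Mixture of Regressions," arXiv:2610.22851.

Mazumdar, A., and Pal, S. (2022), "Support Recovery in Mixture Models With Sparse Parameters," arXiv:2202.11940.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge: Cambridge University Press.

Sedghi, H., Janzamin, M., and Anandkumar, A. (2014), "Provable Tensor Methods for Learning Mixtures of Generalized Linear Models," arXiv:1412.3046.

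Städler, N., Bühlmann, P., and van de Geer, S. (2010), "$\ell_1$-Penalization for Mixture Regression Models," *TEST*, 19, 209–256.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Xu, M., Chen, M., and Lafferty, J. (2014), "Faithful Variable Screening for High-Dimensional Convex Regression," arXiv:1411.1805.
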